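# Sharp error laws for uncorrected Hamiltonian MixFlows with linear refreshment on analytic targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian MixFlow averages $N$ pushforwards of a reference distribution under a deterministic map, built from leapfrog steps of size $\epsilon$ and a momentum refreshment. Its existing total variation guarantee combines an unproved ergodic hypothesis with an error term linear in $N$. We determine the actual error without that hypothesis. We assume exact arithmetic, Gaussian momentum, a short integration time, a refreshment shift $Kx$ with large slope $K$, and a log-target that is analytic with bounded Hessian in a complex tube.

First, after $n$ steps the law of the position is within $21ne^{-cK}$ of that of stochastic unadjusted Hamiltonian Monte Carlo in total variation, with $c$ explicit. Second, suppose also that the target is dissipative and the reference-to-target ratio is bounded and analytic. Then the position marginal of the MixFlow has error $O(1/N+\epsilon^2)$ for all $N$. For non-Gaussian targets that differ from the reference, however, the joint KL divergence has order $1/N+\epsilon^4N$. We identify its exact asymptotic profile and the optimal flow length. Finally, under the same assumptions, reweighting the orbit gives an exact density at cost $O(N)$ with KL divergence $O(1/N+\epsilon^4)$.

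## 1 Introduction

Computational Bayesian inference has two standard tools. Markov chain Monte Carlo (MCMC) has a quantitative convergence theory, but the density of its output is unavailable. Variational inference supplies a density, and hence an evidence lower bound (ELBO), but seldom a convergence guarantee. MixFlows (Xu, Chen and Campbell, 2023) were designed to supply both. They average the pushforwards of a reference distribution along an invertible map, and they converge in total variation when the map preserves the target and is ergodic.

The Hamiltonian map proposed in that work is not known to be ergodic, and after discretization it does not preserve the target. For a map with one-step error $\delta$, its authors bound the additional error of a flow of length $N$ by $O(N\delta)$. They suggest that the error of the exact flow is often $O(1/N)$, which would put the best length at $\delta^{-1/2}$, and they leave the trade-off open. Three questions follow. Does a deterministic Hamiltonian map mix as well as the Markov chain it imitates? How does discretization error accumulate? Can the accumulation be removed?

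We answer these questions for one member of their family of maps, with Gaussian momentum and a refreshment shift $Kx$ of large slope. Throughout, the log-target is analytic with bounded Hessian in a complex tube, the integration time is short, and arithmetic is exact. Convexity is not assumed.

**The first contribution** is a comparison with stochastic unadjusted Hamiltonian Monte Carlo (uHMC). The deterministic map draws one momentum at the start and no random numbers afterwards. Its position law nevertheless matches that of uHMC up to an error exponentially small in $K$ (Theorem 3.2). Total variation mixing bounds for uHMC therefore transfer to it with the same number of gradient evaluations.

**The second contribution** is the error law of the MixFlow, for dissipative targets and references with a bounded analytic density ratio. The error of the position marginal stays $O(1/N+\epsilon^2)$ at every length (Theorem 3.4). For a non-Gaussian target that differs from the reference, the joint total variation error has order
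$$\min\{1,\;N^{-1/2}+\delta N^{1/2}\},\qquad \delta=\epsilon^2,$$
so the best length has order $\delta^{-1}$. We find the leading term of the whole ELBO curve (Theorem 3.5 and Corollary 3.6).

**The third contribution** is a remedy. In the same setting, reweighting the orbit keeps an exact density and linear cost, and the error no longer accumulates (Theorem 3.7). The attainable ELBO gap falls from order $\epsilon^2$ to $O(\epsilon^4)$.

**Related work.** Refreshment by a shift in CDF coordinates is due to Murray and Elliott (2012) and Neal (2012). Chen, Dick and Owen (2011) prove consistency of certain MCMC algorithms driven by external, completely uniformly distributed sequences. Our map has no driving sequence.

Xu and Campbell (2023) bound the long-run sampling error of approximate MixFlows in the bounded Lipschitz metric. They assume ergodicity, infinite shadowing, and absolute continuity of the shadowing orbit's initial law. Xu and Campbell (2025) prove total variation convergence for Metropolis-corrected flows driven by a stored random stream, and observe empirically that uncorrected flows deteriorate with length. Neither work gives the rate of that deterioration. Quantitative results for stochastic uHMC include those of Bou-Rabee and Eberle (2023) and Bou-Rabee, Mitra and Wibisono (2026).

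Several of our ingredients have precedents. A steep linear kick is the mechanism of sawtooth maps (Percival and Vivaldi, 1987), and strong kicks underlie the anti-integrable limit (Aubry and Abramovici, 1990). Fourier expansion about a random-phase approximation goes back to Rechester and White (1980) and Cary, Meiss and Bhattacharjee (1981). Rugh (1992) uses complex contours to build transfer operators for analytic hyperbolic maps. The relation between the mean and variance of the energy error is familiar in HMC (Creutz, 1988; Beskos et al., 2013), and Sivak, Chodera and Crooks (2013) interpret that error as dissipated work. Our reweighting applies the windowed selection of Neal (1994) to the orbit of the MixFlow map; see also Thin et al. (2021) and Neklyudov and Welling (2022).

## 2 Background

### 2.1 MixFlows

Let $\pi=e^{-U}/Z$ be the target density on $\mathbb R^d$, and let $m$ be the standard Gaussian density. (The expression $2\pi$ always denotes the number.) The augmented target is $\bar\pi=\pi\otimes m$, and the reference is $q_0=q\otimes m$ for a density $q$. Write $h=q/\pi$. The MixFlow generated by an invertible map $T$ is
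$$q_N=\frac1N\sum_{n=0}^{N-1}T^nq_0 .$$
Sampling and density evaluation each take $O(N)$ applications of $T^{\pm1}$. The ELBO equals $\log Z-\mathrm{KL}(q_N\|\bar\pi)$.

### 2.2 The uncorrected Hamiltonian map

Fix an integration time $\tau$ and a step size $\epsilon=\tau/L$, where $L\in\mathbb N$. The map $T$ first performs $L$ leapfrog steps
$$\rho\leftarrow\rho-\tfrac\epsilon2\nabla U(x),\qquad x\leftarrow x+\epsilon\rho,\qquad \rho\leftarrow\rho-\tfrac\epsilon2\nabla U(x).$$
It then refreshes the momentum by
$$\rho_i\leftarrow R^{-1}\big(R(\rho_i)+Kx_i \bmod 1\big),\qquad i=1,\dots,d,$$
where $R$ is the standard normal CDF. This is the map of Xu, Chen and Campbell (2023, Section 5) with shift function $z(x,u)=Kx$, so their pseudotime $u$ can be dropped. We write $\epsilon=0$ for the version that uses the exact Hamiltonian flow. Off a null set, $T$ is a bijection that preserves null sets.

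Replacing the refreshment by an independent draw from $m$ gives uHMC. We denote its position kernel by $P$.

For an initial state $s$, let $X_n$ be the position of $T^ns$. Let $\Delta_j$ be the change of $U(x)+|\rho|^2/2$ during the leapfrog part of the $j$th application of $T$, and put $S_n=\Delta_1+\dots+\Delta_n$. Leapfrog preserves volume and the refreshment preserves $\bar\pi$. Hence, for any density $\nu$,
$$\frac{T^n\nu}{\bar\pi}(T^ns)=\frac{\nu}{\bar\pi}(s)\,e^{S_n(s)},\qquad\text{and so}\qquad \mathbb E\big[e^{-S_n}f\circ T^n\big]=\mathbb Ef.\tag{1}$$
Unless stated otherwise, expectations and $L^k$ norms are taken over $s\sim\bar\pi$.

## 3 Guarantees for uncorrected MixFlows

This section states the results. Appendix A contains the proofs.

### 3.1 Position marginals

**Assumption 3.1.** $U$ extends holomorphically to the tube $\{x\in\mathbb C^d:|\mathrm{Im}\,x|<r\}$, its Hessian has operator norm at most $\beta$ there, and $\tau^2\beta\le1$.

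Set
$$\eta=\min\Big\{\frac r{4d},\ \frac\tau{4\sqrt d}\Big\}.$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $K\eta\ge4\sqrt d\log(5d)$. For every density $q$, all $L,n\in\mathbb N$, and $s\sim q_0$,*
$$\mathrm{TV}\big(\mathrm{Law}(X_n),\,qP^n\big)\le21\,n\,e^{-K\eta/2}.$$

Suppose, for example, that $n$ steps of uHMC reach accuracy $\zeta$. Then $n$ deterministic steps reach accuracy $2\zeta$, provided also that $K\eta\ge2\log(21n/\zeta)$. The required slope is polynomial in $d$, $1/r$ and $1/\tau$, and it does not affect the number of gradient evaluations.

To keep $K$ fixed over unbounded horizons, we add a tail condition. We also restrict the reference.

**Assumption 3.3.** There are $\alpha>0$ and $b$ such that $x\cdot\nabla U(x)\ge\alpha|x|^2-b$ on $\mathbb R^d$ and $\tau^2\beta^2\le\alpha/2$. The ratio $h$ extends to a bounded holomorphic function on the tube.

For small $\tau$, the conditions on $U$ hold for logistic and fixed-scale Student-t regression with Gaussian priors. They also hold for finite Gaussian mixtures with a common covariance. The condition on $h$ holds for every Gaussian $q$ whose covariance is strictly below $I/\beta$.

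In the remaining results, $K$ is any fixed slope above a threshold that depends on $U$, $\tau$ and $q$. Constants may depend on these four objects, but not on $\epsilon$, $n$ or $N$.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.3 hold and $K$ is sufficiently large. There are $C$ and $\gamma<1$ such that, for all small $\epsilon$, all $n$, and $s\sim q_0$,*
$$\mathrm{TV}\big(\mathrm{Law}(X_n),\pi\big)\le C(\gamma^n+\epsilon^2).$$
*In particular, the position marginal of $q_N$ has total variation error $O(1/N+\epsilon^2)$ for every $N$.*

### 3.2 Joint error and flow length

The joint error depends on two constants. The limit $\varphi_j=\lim_{\epsilon\to0}\Delta_j/\epsilon^2$ exists (Lemma A.6). For the stationary process with $\epsilon=0$, define
$$\sigma_h^2=\sum_{j\in\mathbb Z}\mathrm{Cov}\big(h(X_0),h(X_j)\big),\qquad \sigma_\Delta^2=\sum_{j\in\mathbb Z}\mathrm{Cov}(\varphi_1,\varphi_{1+j}).$$

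The shape of the error curve comes from an exponential functional of standard Brownian motion $B$ (Yor, 1992):
$$M_t=\frac1t\int_0^te^{B_u-u/2}\,du,\qquad \Psi(t)=\mathbb E[M_t\log M_t],\qquad \Theta(t)=\mathbb E(1-M_t)_+ .$$
As $t\to0$, we have $\Psi(t)\sim t/6$ and $\Theta(t)^2\sim t/(3\cdot2\pi)$. As $t\to\infty$, we have $\Psi(t)\sim t/4$ and $\Theta(t)\to1$.

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.3 hold, $\pi$ is not Gaussian, $q\ne\pi$, and $K$ is sufficiently large. Then $\sigma_h,\sigma_\Delta\in(0,\infty)$. As $\epsilon\to0$ and $N\to\infty$, at any relative speed,*
$$\mathrm{KL}(q_N\|\bar\pi)\sim\frac{\sigma_h^2}{2N}+\Psi(\sigma_\Delta^2\epsilon^4N),\qquad \mathrm{TV}(q_N,\bar\pi)^2\sim\frac{\sigma_h^2}{2\pi N}+\Theta(\sigma_\Delta^2\epsilon^4N)^2 .$$
*For each fixed small $\epsilon>0$, as $N\to\infty$ the total variation distance tends to $1$ and $\mathrm{KL}(q_N\|\bar\pi)/N$ tends to a positive limit.*

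**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, uniformly over $N\ge1$ and small $\epsilon>0$,*
$$\mathrm{KL}(q_N\|\bar\pi)\asymp\frac1N+\epsilon^4N,\qquad \mathrm{TV}(q_N,\bar\pi)\asymp\min\{1,\;N^{-1/2}+\epsilon^2N^{1/2}\}.$$
*If $N_\epsilon$ minimizes either error, then as $\epsilon\to0$,*
$$N_\epsilon\sim\frac{\sqrt3\,\sigma_h}{\sigma_\Delta\epsilon^2},\qquad \mathrm{KL}(q_{N_\epsilon}\|\bar\pi)\sim\frac{\sigma_h\sigma_\Delta}{\sqrt3}\,\epsilon^2 .$$

### 3.3 Reweighted MixFlows

For $j\in\mathbb Z$, define
$$w_j(s)=\frac{\bar\pi(T^js)\,|\det\nabla T^j(s)|}{\bar\pi(s)} .$$
For $j\ge0$ this equals $e^{-S_j(s)}$. Let $\mathcal I_N$ be the collection of the $N$ intervals of $N$ consecutive integers that contain $0$. The reweighted MixFlow $\tilde q_N$ is the law of the following draw.

1. Draw $s\sim q_0$, and independently draw $I$ uniformly from $\mathcal I_N$.
2. Draw $j\in I$ with probability proportional to $w_j(s)$.
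3. Return $T^js$.

**Theorem 3.7.** *The density of $\tilde q_N$ is*
$$\tilde q_N(s)=\bar\pi(s)\cdot\frac1N\sum_{I\in\mathcal I_N}h_I(s),\qquad h_I=\frac{\sum_{j\in I}w_j\,h(X_j)}{\sum_{j\in I}w_j}.\tag{2}$$
*If Assumptions 3.1 and 3.3 hold and $K$ is sufficiently large, then for all small $\epsilon>0$ and all $N\ge1$,*
$$\mathrm{KL}(\tilde q_N\|\bar\pi)\le\chi^2(\tilde q_N\|\bar\pi)\le C\Big(\frac1N+\epsilon^4\Big).$$

The unknown constant $Z$ cancels in (2). With running sums, the density takes $2N-2$ applications of $T^{\pm1}$ and $O(N)$ further operations.

### 3.4 Discussion

The heuristic in the introduction predicts the optimal total variation error $\sqrt\delta$ correctly, but both of its terms have the wrong exponent in this setting. At the length $\delta^{-1/2}$ that it recommends, the error has order $\delta^{1/4}$.

Xu, Chen and Campbell (2023) observed ELBO curves that rise and then fall, using a different momentum law and shift. Theorem 3.5 derives this shape for our map. Theorem 3.4 shows that the fall need not signal poor samples: the ELBO tends to $-\infty$ while the position marginal remains within $O(\epsilon^2)$ of the target.

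Gaussian targets must be excluded from Theorem 3.5. For them, (11) below shows that the energy errors telescope, so Gaussian test problems do not reveal the accumulation.

## 4 Conclusion

For analytic targets, Gaussian momentum and a steep linear shift, the deterministic leapfrog map reproduces the position law of uHMC. Under the further hypotheses of Theorem 3.5, the ELBO gap of its MixFlow follows an explicit curve, and reweighting removes the growing part of that curve.

The results do not cover the Laplace momentum and sinusoidal shift used in the original experiments, or floating-point error. Only Theorem 3.2 has explicit dependence on the dimension. These limitations are natural subjects for further work.

## A Proofs

Assumption 3.1 and the inequality $K\eta\ge4\sqrt d\log(5d)$ are in force throughout. For complex vectors, $x\cdot y=\sum_ix_iy_i$ and $|\cdot|$ is the Hermitian norm. Let
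$$\Omega=\{(x,y)\in\mathbb C^d\times\mathbb C^d:\ |\mathrm{Im}\,x|,\,|\mathrm{Im}\,y|<r/2\}.$$

### A.1 The map as a recurrence on positions

**Lemma A.1.** *For each $\epsilon$, including $0$, there is a holomorphic $p:\Omega\to\mathbb C^d$ with*
$$\|\tau\partial_yp-I\|\le\tfrac47,\qquad \|\tau\partial_xp+I\|\le\tfrac47 .$$
*For real $x$ and $y$, $p(x,y)$ is the unique momentum with which the integrator carries $x$ to $y$. The momentum on arrival is $-p(y,x)$, and $p(x,\cdot)$ is a diffeomorphism of $\mathbb R^d$.*

*Proof.* Leapfrog positions $\xi_0=x,\dots,\xi_L=y$ are characterized by $\xi_{l+1}-2\xi_l+\xi_{l-1}=-\epsilon^2\nabla U(\xi_l)$. Equivalently,
$$\xi_l=\Big(1-\frac lL\Big)x+\frac lL\,y+\epsilon^2\sum_{j=1}^{L-1}\frac{\min(l,j)\,(L-\max(l,j))}{L}\,\nabla U(\xi_j).$$
The coefficients of the gradients sum to at most $\tau^2/8$, and $|\mathrm{Im}\,\nabla U(\xi)|\le\beta|\mathrm{Im}\,\xi|$. For $(x,y)\in\Omega$, the right side therefore maps the set of sequences with $|\mathrm{Im}\,\xi_l|\le4r/7$ into itself, and it is a $\frac18$-contraction in the maximum norm. Its fixed point is holomorphic in $(x,y)$, real for real $(x,y)$, and $\frac87$-Lipschitz in each argument.

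The initial momentum $p=(\xi_1-\xi_0)/\epsilon+\epsilon\nabla U(x)/2$ satisfies
$$\tau p(x,y)=y-x+\tau^2\sum_{j=0}^{L-1}c_j\nabla U(\xi_j),\qquad c_0=\frac1{2L},\quad c_j=\frac{L-j}{L^2}\ \ (j\ge1).\tag{3}$$
Since $\sum_jc_j=\frac12$, the derivative bounds follow. They show that $\tau p(x,\cdot)$ is the identity plus a contraction, hence a diffeomorphism. Reversing the sequence gives the arrival momentum. For $\epsilon=0$, the same argument applies with integrals in place of sums. ∎

The transition density of uHMC and the energy error are the holomorphic functions
$$P(x,y)=m(p(x,y))\det\partial_yp(x,y),$$
$$\Delta(x,y)=U(y)-U(x)+\tfrac12p(y,x)\cdot p(y,x)-\tfrac12p(x,y)\cdot p(x,y).$$
Thus $\Delta_j=\Delta(X_{j-1},X_j)$ and $\Delta(y,x)=-\Delta(x,y)$. Put $A(x,y)=R(p(x,y))$, coordinatewise. Since $R(-t)=1-R(t)$, the refreshment rule becomes
$$A(X_j,X_{j+1})+A(X_j,X_{j-1})\equiv KX_j\pmod{\mathbb Z^d}.\tag{4}$$

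**Lemma A.2.** *Under $\bar\pi$, the processes $(X_{-n})_{n\ge0}$ and $(X_n)_{n\ge0}$ have the same law. Moreover, $q_N/\bar\pi$ has the same law as*
$$W=\frac1N\sum_{n=0}^{N-1}h(X_n)e^{-S_n}.$$

*Proof.* Undoing the refreshment preserves $\bar\pi$, so the arrival momentum $-p(X_0,X_{-1})$ has law $m$ and is independent of $X_0$. Hence $(X_0,X_{-1})$ and $(X_0,X_1)$ have the same law. Recurrence (4) determines the remaining positions by the same rule in both directions, which proves the first claim. By (1) and antisymmetry,
$$\frac{T^nq_0}{\bar\pi}=h(X_{-n})\exp\Big(-\sum_{j=1}^n\Delta(X_{-j+1},X_{-j})\Big),$$
and the second claim follows. ∎

### A.2 A transfer operator

Let $\tilde x,\tilde y$ denote complex points with real parts $x,y$ and imaginary parts of norm at most $\eta$. We claim that
$$|\mathrm{Im}\,A(\tilde x,\tilde y)|\le\frac{4\eta}\tau,\qquad |P(\tilde x,\tilde y)|\le e^{3/2+|p(x,y)|/\sqrt d}\,P(x,y).\tag{5}$$

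Lemma A.1 gives $|p(\tilde x,\tilde y)-p(x,y)|\le4\eta/\tau\le d^{-1/2}$. The first bound follows because $|R'(t)|\le1$ when $|\mathrm{Im}\,t|\le1$. The same estimate shows that $|m(p)|$ grows by a factor of at most $e^{|p(x,y)|/\sqrt d+1/2}$.

For the determinant, $\log\det(\tau\partial_yp)$ is holomorphic on $\Omega$, with modulus at most $d\log\frac73<d$. Apply the Schwarz lemma on the complex line through $(x,y)$ and $(\tilde x,\tilde y)$. The logarithm changes by at most $4d\eta/r\le1$ between these points, which proves (5).

Gaussian concentration gives $\int e^{|\rho|/\sqrt d}m(\rho)\,d\rho\le e^{3/2}$. The second bound in (5) therefore has integral at most $e^3<21$ in $y$.

For $k\in\mathbb Z^d\setminus\{0\}$, write $x^k=x+i\eta k/|k|$, and put $x^0=x$. For $F$ holomorphic on $\Omega$, define an operator on functions of $(x,k)\in\mathbb R^d\times\mathbb Z^d$ by
$$\mathcal L_Ff(x,k)=\sum_{l\in\mathbb Z^d}\int (FP)(x^k,y^l)\,e^{2\pi i\,\phi}\,f(y,l)\,dy,$$
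$$\phi=\tfrac K2\,(k\cdot x^k+l\cdot y^l)-k\cdot A(x^k,y^l)-l\cdot A(y^l,x^k).$$
Write $\mathcal L$ for the operator with $F=1$. Our condition on $K$ implies $K\tau\ge16$, so (5) gives the first of the bounds
$$|e^{2\pi i\phi}|\le e^{-K\eta(|k|+|l|)},\qquad \sum_{l\ne0}e^{-K\eta|l|}\le\omega:=e^{-K\eta/2}\le\tfrac12.\tag{6}$$
For the second, use $|l|\ge|l|_1/\sqrt d$ to obtain $\sum_{l\neq0}e^{-K\eta|l|/2}\le(1+\frac1{2d})^d-1\le1$.

For a function $g$ on $\mathbb R^d$, set $g_0(x,k)=g(x)\mathbf 1\{k=0\}$; in particular, $1_0(x,k)=\mathbf 1\{k=0\}$. For an initial position density $q$, set $\ell(f)=\int q(x)f(x,0)\,dx$.

**Lemma A.3.** *Let $F^1,\dots,F^n$ be holomorphic on $\Omega$ and bounded over all $(\tilde x,\tilde y)$. Let $g$ be bounded and measurable. Then*
$$\mathbb E_{q_0}\Big[g(X_n)\prod_{j=1}^nF^j(X_{j-1},X_j)\Big]=\ell\big(\mathcal L_{F^1}\cdots\mathcal L_{F^n}g_0\big).\tag{7}$$

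*Proof.* Both sides integrate $g$ against a finite complex measure, so we may take $g$ continuous.

Subtract an extra shift $\theta_j\in\mathbb R^d/\mathbb Z^d$ in the $j$th refreshment, for $1\le j<n$. Let $\Phi(\theta)$ be the resulting left side of (7). For each $\theta$, almost every orbit avoids the discontinuities of the refreshments. Dominated convergence shows that $\Phi$ is continuous.

If the $\theta_j$ are independent and uniform, the refreshed momenta are independent with law $m$. The positions then form a Markov chain with density $P$. Moreover,
$$\theta_j\equiv KX_j-A(X_j,X_{j-1})-A(X_j,X_{j+1}).$$
The Fourier coefficient $\int\Phi(\theta)e^{2\pi i\sum_jk_j\cdot\theta_j}\,d\theta$ therefore equals
$$\int q(x_0)g(x_n)\prod_{j=1}^n(F^jP)(x_{j-1},x_j)\prod_{j=1}^{n-1}e^{2\pi i\,k_j\cdot[Kx_j-A(x_j,x_{j-1})-A(x_j,x_{j+1})]}\,dx_0\cdots dx_n .$$

Move each interior variable $x_j$ to $x_j^{k_j}$, using Cauchy's theorem on lines parallel to $k_j$. This is allowed because the integrand is holomorphic in $x_j$. By (5), it has Gaussian decay in $x_j$ and remains absolutely integrable throughout the shift.

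The result is the term of the right side of (7) with indices $(0,k_1,\dots,k_{n-1},0)$. By (5) and (6), these terms are absolutely summable. Since $\Phi$ is continuous, their sum is $\Phi(0)$. ∎

**Proof of Theorem 3.2.** The block of $\mathcal L$ with $k=l=0$ is $P$, which has norm $1$ on bounded functions. For the remaining blocks, (5) and (6) bound the absolute row integrals by $21\omega$ when $k=0$, and by $21\omega^2(1+\omega)\le21\omega$ when $k\ne0$. Lemma A.3 now gives
$$\mathrm{TV}(\mathrm{Law}(X_n),qP^n)\le\tfrac12\big((1+21\omega)^n-1\big).$$
This is at most $21n\omega$ when $21n\omega\le1$. Otherwise the claim is trivial. ∎

### A.3 Decay of correlations

From now on Assumption 3.3 also holds, and the initial law is either $\bar\pi$ or $q_0$.

**Lemma A.4.** *There are $a,c>0$ such that $V(x)=e^{a|x|^2}$ satisfies $\int V^2\,d\pi<\infty$ and, uniformly in $\epsilon$,*
$$|P(\tilde x,\tilde y)|\,\frac{V(y)}{V(x)}\le Ce^{-2c(|x|^2+|y|^2)}.$$

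*Proof.* Let $x,y$ be real and $p=p(x,y)$. Applying (3) to each initial segment of the trajectory gives $\max_l|\xi_l-x|\le2\tau|p|+\tau^2|\nabla U(x)|$. Substituting this into (3) yields
$$\big|y-x+\tfrac{\tau^2}2\nabla U(x)\big|\le\tfrac12\tau^4\beta^2|x|+C(1+|p|).$$
Dissipativity gives
$$\big|x-\tfrac{\tau^2}2\nabla U(x)\big|^2\le\big(1-\tau^2\alpha+\tfrac14\tau^4\beta^2\big)|x|^2+C(1+|x|).$$
Since $\tau^4\beta^2\le\tau^2\alpha/2$, we obtain $|y|\le(1-\frac3{16}\tau^2\alpha)|x|+C(1+|p|)$. Hence $|y|^2\le\kappa|x|^2+C_0(1+|p|^2)$ for some $\kappa<1$.

By (5), for every $0<t\le1/(4C_0)$,
$$|P(\tilde x,\tilde y)|\le Ce^{-|p|^2/4}\le Ce^{-t|y|^2+t\kappa|x|^2}.$$
Take $a=t(1+\kappa)/2$ and $c=t(1-\kappa)/4$. Dissipativity implies that $\pi$ has Gaussian tails, so $\int V^2\,d\pi<\infty$ for small $t$. ∎

We work in the Banach space of measurable functions with norm $\sup_{x,k}|f(x,k)|/V(x)$. The functional $\ell$ is bounded on it for both initial laws. Call a holomorphic $F$ on $\Omega$ an *observable* if
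$$\|F\|=\sup_{\tilde x,\tilde y}|F(\tilde x,\tilde y)|\,e^{-c(|x|^2+|y|^2)}<\infty,$$
and write $F_j=F(X_{j-1},X_j)$. The kernel of $\mathcal L_F$, multiplied by $V(y)/V(x)$, has modulus at most
$$C\|F\|\,e^{-c(|x|^2+|y|^2)-K\eta(|k|+|l|)}.\tag{8}$$
This has three consequences.

**(i) Boundedness.** We have $\|\mathcal L_F\|\le C\|F\|$, and $\mathcal L_F$ is within $C\omega\|F\|$ of its $(0,0)$ block.

**(ii) Continuity in $\epsilon$.** Suppose $F_\epsilon\to F$ locally uniformly, with $\|F_\epsilon\|$ bounded. Then $\mathcal L_{F_\epsilon}$ at step size $\epsilon$ converges in norm to $\mathcal L_F$ at step size $0$. Indeed, convergence of the leapfrog scheme and Lemma A.1 show that $p$ converges at real points. Vitali's theorem extends this to locally uniform convergence on $\Omega$, including derivatives. The bound (8) controls the tails.

**(iii) Formula (7) holds for all observables.** Multiply each $F^j$ by $\exp(-t(x\cdot x)^2-t(y\cdot y)^2)$, which makes it bounded over $(\tilde x,\tilde y)$, and let $t\downarrow0$. These cutoffs are at most $e^{18t\eta^4}$ in modulus, so the right side converges by (8). Monotone convergence applied to the observable $e^{c(x\cdot x+y\cdot y)}$ supplies an integrable majorant for the left side, which then converges too.

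We use two standard results.

- *Harris' theorem* (Hairer and Mattingly, 2011). Suppose a Markov kernel with invariant law $\pi$ satisfies $PV\le V/2+C$ and a minorization on each sublevel set of $V$. Then $P^n$ converges geometrically to $f\mapsto\int f\,d\pi$ in the $V$-weighted operator norm.
- *Perturbation of a simple eigenvalue* (Kato, 1976). Suppose the powers of a bounded operator converge geometrically to a rank-one projection. Then all operators $\mathcal M$ in some norm neighbourhood of it satisfy $\mathcal M^n=\lambda^n\Pi+O(\gamma^n)$, uniformly, with $\gamma<1$. The eigenvalue $\lambda$ and rank-one projection $\Pi$ are bounded analytic functions of $\mathcal M$ on that neighbourhood.

**Lemma A.5.** *Uniformly over large $K$ and small $\epsilon\ge0$, we have $\mathcal L^n=\Pi+O(\gamma^n)$, where $\Pi f=\nu(f)\psi$ and $\nu(1_0)=\nu(\psi)=\ell(\psi)=1$. Under either initial law, the following hold.*

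1. *$\mathbb EF_j$ and $\mathbb Eg(X_j)$ converge, with errors $O(\|F\|\gamma^j)$ and $O(\|g\|_\infty\gamma^j)$. The limits do not depend on the initial law.*
2. *Let $Y$ be a product of at most $k$ observables at distinct times $j\le t$. Let $Y'$ be such a product at times $j>t+n$, or let $Y'=g(X_{t+n})$ with $|g|\le1$. If all the observables have norm at most $1$, then $|\mathrm{Cov}(Y,Y')|\le C_k\gamma^n$.*

*Proof.* At $\epsilon=0$, the kernel $P$ has a positive continuous density, and Lemma A.4 supplies the drift condition. Harris' theorem therefore applies. By (i) and (ii), $\mathcal L$ is close to this kernel, extended by zero outside the $(0,0)$ block. Hence $\mathcal L^n=\lambda^n\Pi+O(\gamma^n)$.

By (7), $\ell(\mathcal L^n1_0)=1$ for every $n$. This forces $\lambda=1$ and $\ell(\Pi1_0)=1$. Put $\psi=\Pi1_0$. Claim 1 now follows from (7).

For claim 2, write $\mathbb E[YY']=\ell_Y(\mathcal L^nf_{Y'})$ using (7). The functional $\ell_Y$ and the function $f_{Y'}$ have norms at most $C_k$, because the powers of $\mathcal L$ are bounded. Thus
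$$\mathbb E[YY']=\ell_Y(\psi)\,\nu(f_{Y'})+O(\gamma^n).$$
Taking $Y'=1$ and letting $n\to\infty$ gives $\ell_Y(\psi)=\mathbb EY$. Taking $Y=1$ gives $\nu(f_{Y'})=\mathbb EY'+O(\gamma^n)$. ∎

Continuity of $\Pi$ and the uniform remainder also show that, for fixed $K$,
$$\sup_n\big\|\mathcal L^n-\mathcal L^n|_{\epsilon=0}\big\|\to0\qquad\text{as }\epsilon\to0.\tag{9}$$

### A.4 The energy error

Let
$$G(x,\rho)=\tfrac1{12}\,\rho\cdot\nabla^2U(x)\rho-\tfrac1{24}\,\nabla U(x)\cdot\nabla U(x).$$
This is the first correction in the modified Hamiltonian of leapfrog (Hairer, Lubich and Wanner, 2006).

**Lemma A.6.** *On $\Omega$, with $\varrho=1+|x|+|y|$,*
$$|\Delta(x,y)|\le C\min\{\epsilon\varrho^2,\ \epsilon^2\varrho^3\}.\tag{10}$$
*As $\epsilon\to0$, $\Delta/\epsilon^2$ converges locally uniformly to*
$$\varphi(x,y)=G(x,p(x,y))-G(y,p(y,x)),$$
*where $p$ is taken at $\epsilon=0$.*

*Proof.* Put $f_l(t)=U(\xi_l+t(\xi_{l+1}-\xi_l))$. Expanding the kinetic energy at each leapfrog step gives
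$$\Delta=\sum_{l=0}^{L-1}\Big[f_l(1)-f_l(0)-\tfrac12\big(f_l'(0)+f_l'(1)\big)\Big]+\frac{\epsilon^2}8\Big[\nabla U\cdot\nabla U\Big]_x^y .\tag{11}$$
By integration by parts, the $l$th bracket equals both $\int_0^1(\frac12-t)f_l''\,dt$ and $-\frac12\int_0^1t(1-t)f_l'''\,dt$. The Lipschitz bounds in the proof of Lemma A.1 and the leapfrog recursion give $|\xi_{l+1}-\xi_l|\le C\epsilon\varrho$. Cauchy's estimate bounds $\nabla^3U$ on $\{|\mathrm{Im}\,\xi|\le4r/7\}$. This proves (10).

For real $x,y$, the leapfrog trajectory and its velocities converge to the exact trajectory $\xi(t)$. Therefore
$$\frac{\Delta}{\epsilon^2}\to-\frac1{12}\int_0^\tau\nabla^3U(\xi)[\dot\xi,\dot\xi,\dot\xi]\,dt+\frac18\Big[|\nabla U|^2\Big]_x^y .$$
The integrand is the time derivative of $\dot\xi\cdot\nabla^2U(\xi)\dot\xi+|\nabla U(\xi)|^2$, so the limit is $\varphi$. Vitali's theorem extends the convergence to $\Omega$. ∎

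By (10), for small $\epsilon$ and $|t|\le8$, the functions
$$\big(\Delta/\epsilon^2\big)^k,\qquad (1-e^{-\Delta})/\epsilon^2,\qquad (e^{-t\Delta}-1+t\Delta)/\epsilon^4$$
are observables with norms bounded uniformly in $\epsilon$. Their limits are $\varphi^k$, $\varphi$ and $t^2\varphi^2/2$, respectively.

**Proof of Theorem 3.4.** Start from $\bar\pi$, and let $|g|\le1$. By (1), $\mathbb E(1-e^{-\Delta_1})=0$ and
$$\mathbb Eg(X_{j+1})-\mathbb Eg(X_j)=\mathrm{Cov}\big(1-e^{-\Delta_1},\,g(X_{j+1})\big).$$
Lemma A.5 bounds the right side by $C\epsilon^2\gamma^j$. Summing over $j$ gives
$$\Big|\mathbb Eg(X_n)-\int g\,d\pi\Big|\le C\epsilon^2\qquad\text{for all }n.\tag{12}$$
By claim 1 of Lemma A.5, starting from $q_0$ changes the expectation by $O(\gamma^n)$. Averaging over $n<N$ gives the statement about $q_N$. ∎

### A.5 Fluctuations

**Lemma A.7.** *At $\epsilon=0$, we have $\sum_{j\in\mathbb Z}\mathrm{Cov}(h(X_0),\varphi_j)=0$. If $\pi$ is not Gaussian and $q\ne\pi$, then $\sigma_h,\sigma_\Delta>0$ for all large $K$.*

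*Proof.* All these covariance series converge by Lemma A.5. By Lemma A.2 and the antisymmetry of $\varphi$, the terms $j$ and $1-j$ in the first series cancel.

By (i) and the uniform decay in Lemma A.5, $\sigma_h^2$ and $\sigma_\Delta^2$ converge as $K\to\infty$ to the corresponding asymptotic variances of the stationary Markov chain $P$. It suffices to prove that these limits are positive.

For that chain, let $F$ be $h(x)-1$ or $\varphi(x,y)$. Both have mean zero, the second by reversibility. Put $\bar F(x)=\int F(x,y)P(x,y)\,dy$ and $g=\sum_{n\ge0}P^n\bar F$. Then $|g|\le CV$, so $g\in L^2(\pi)$. The variables $F_j+g(X_j)-g(X_{j-1})$ are stationary martingale differences, and their variance is the asymptotic variance of $F$. If it vanishes, positivity of $P$ gives
$$F(x,y)=g(x)-g(y)\qquad\text{for almost every }(x,y).$$

For $F=h(x)-1$, this forces $g$ to be constant, and hence $h=1$.

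For $F=\varphi$, continuity shows that $\varphi(x,y)-\varphi(x',y)$ does not depend on $y$, for all $x,x'$. Fix a unit vector $v$, and choose $y_t$ with $p(x,y_t)=tv$. As $t\to\infty$, Lemma A.1 gives
$$p(x',y_t)=tv+O(1),\qquad p(y_t,x)=O(t),\qquad p(y_t,x')=p(y_t,x)+O(1).$$
Since $\nabla^2U$ is bounded,
$$\varphi(x,y_t)-\varphi(x',y_t)=\frac{t^2}{12}\,v\cdot\big(\nabla^2U(x)-\nabla^2U(x')\big)v+O(t).$$
The left side is constant in $t$. Thus $\nabla^2U$ is constant, and $\pi$ is Gaussian. ∎

**Lemma A.8.** *Let $\mu=\lim_j\mathbb E\Delta_j$. The following hold for large fixed $K$ and small $\epsilon>0$.*

(a) *$\mu/\epsilon^4\to\sigma_\Delta^2/2$ as $\epsilon\to0$. Under either initial law, $S_{j+n}-S_j$ has mean $n\mu+O(\epsilon^2)$.*

(b) *Under either initial law, a centred sum of $n$ consecutive terms $h(X_j)$, or of $n$ consecutive terms $\Delta_j/\epsilon^2$, has $L^8$ norm $O(\sqrt n)$.*

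(c) *Let $f,f'$ be bounded piecewise continuous functions on $[0,1]$. As $\epsilon\to0$ and $N\to\infty$, the centred version of*
$$N^{-1/2}\sum_{j=1}^N\big[f(j/N)\,h(X_{j-1})+f'(j/N)\,\Delta_j/\epsilon^2\big]$$
*converges in law to a normal variable with variance $\sigma_h^2\int f^2+\sigma_\Delta^2\int (f')^2$.*

(d) *For $|t|\le8$, the operator $\mathcal M_t=\mathcal L_{\exp(-t\Delta)}$ satisfies $\mathcal M_t^n=\lambda_t^n\Pi_t+O(\gamma^n)$, with $\lambda_t=1+O(\epsilon^4)$ and $\Pi_t=\Pi+O(\epsilon^2)$. In particular, $\mathbb Ee^{-tS_n}\le Ce^{C\epsilon^4n}$.*

*Proof.* (a) By (1), $\mathbb E\Delta_1=\mathbb E(e^{-\Delta_1}-1+\Delta_1)$. Telescoping as in the proof of (12) gives
$$\mu=\mathbb E(e^{-\Delta_1}-1+\Delta_1)+\sum_{j\ge1}\mathrm{Cov}(1-e^{-\Delta_1},\Delta_{j+1}).$$
The $j$th covariance is $O(\epsilon^4\gamma^j)$. By (ii) and dominated convergence, $\mu/\epsilon^4$ tends to
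$$\tfrac12\mathbb E\varphi_1^2+\sum_{j\ge1}\mathrm{Cov}(\varphi_1,\varphi_{j+1})=\tfrac12\sigma_\Delta^2.$$
The second statement follows from claim 1 of Lemma A.5.

(b), (c) We use the cumulant method, as in Björklund and Gorodnik (2020). Any fixed product of $h(x)$ and $\Delta/\epsilon^2$ is an observable of bounded norm. A joint cumulant is a polynomial in mixed moments, and it vanishes when the variables split into two independent groups. By Lemma A.5, the joint cumulant of $k$ terms is therefore $O(\gamma^{n'})$, where $n'$ is the largest gap between their ordered times.

Summing over the times shows that, for $k\ge2$, the $k$th cumulant of a sum of $n$ terms with bounded coefficients is $O(n)$. This proves (b). It also shows that all cumulants of order at least three vanish in the limit in (c).

For the variance, each covariance at a fixed lag converges to its stationary value at $\epsilon=0$, uniformly in time, by (ii) and (9). The covariances decay geometrically in the lag, and the cross terms sum to zero by Lemma A.7. This gives the stated variance, and the method of moments proves (c).

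(d) We have $\mathcal M_t=\mathcal L-t\mathcal L_\Delta+O(\epsilon^4)$ and $\|\mathcal L_\Delta\|=O(\epsilon^2)$. Perturbation theory gives $\Pi_t=\Pi+O(\epsilon^2)$ and
$$\lambda_t=1-t\,\nu(\mathcal L_\Delta\psi)+O(\epsilon^4).$$
Letting $j,n\to\infty$ in $\mathbb E\Delta_j=\ell(\mathcal L^{j-1}\mathcal L_\Delta\mathcal L^n1_0)$ shows that $\nu(\mathcal L_\Delta\psi)=\mu=O(\epsilon^4)$. Finally, $\mathbb Ee^{-tS_n}=\ell(\mathcal M_t^n1_0)$. ∎

### A.6 The error law

**Proof of Theorem 3.5.** Lemma A.7 gives the claim about $\sigma_h$ and $\sigma_\Delta$. By Lemma A.2, $\mathbb EW=1$ and
$$\mathrm{KL}(q_N\|\bar\pi)=\mathbb E[W\log W-W+1],\qquad \mathrm{TV}(q_N,\bar\pi)=\mathbb E(1-W)_+ .$$
We will use the following fact. Suppose $v\to0$, and $(W-1)/v$ is bounded in $L^4$ and converges in law to $\mathcal N(0,1)$. Then
$$\mathbb E[W\log W-W+1]\sim\frac{v^2}2,\qquad \mathbb E(1-W)_+\sim\frac v{\sqrt{2\pi}}.\tag{13}$$
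This follows from Taylor expansion and uniform integrability, since $0\le w\log w-w+1\le(w-1)^2$.

*The Brownian functions.* Both $\Psi$ and $\Theta$ are continuous and positive on $(0,\infty)$. As $t\to0$, $(M_t-1)/\sqrt t$ is bounded in $L^4$ and converges in law to $\int_0^1B_u\,du\sim\mathcal N(0,\frac13)$. So (13) gives the stated behaviour at zero.

As $t\to\infty$, $M_t\to0$ almost surely, so $\Theta(t)\to1$. Girsanov's theorem gives
$$\Psi(t)=\frac1t\int_0^t\Big[\frac{u'}2+\mathbb E\log\Big(\frac1t\int_0^te^{B_u-|u-u'|/2}\,du\Big)\Big]du'=\frac t4+O(\sqrt t).$$

By passing to subsequences, it now suffices to treat the cases in which $\epsilon^4N$ tends to zero, to a positive limit, or to infinity.

*Estimates when $\epsilon^4N$ is bounded.* Recall that $w_n=e^{-S_n}$. For $n,n'\le N$, Lemma A.8 and Hölder's inequality give
$$\|S_n-S_{n'}\|_8+\|w_n-w_{n'}\|_4\le C\epsilon^2|n-n'|^{1/2}.\tag{14}$$
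By (12) and Lemma A.8(b), a sum of $n\le N$ consecutive terms $h(X_j)-1$ has $L^8$ norm $O(\sqrt n)$. Decompose
$$W-1=\frac1N\sum_{n<N}\big(h(X_n)-1\big)+\frac1N\sum_{n<N}(w_n-1)+Q,$$
$$Q=\frac1N\sum_{n<N}\big(h(X_n)-1\big)(w_n-1).$$
Since $h$ is bounded, $\|W-1\|_4\le C(N^{-1/2}+\epsilon^2N^{1/2})$.

To bound $Q$, divide the indices into blocks of length $n_0=\lceil\sqrt N\rceil$, the last possibly shorter. Replace $w_n$ by its value at the start of its block. By (14), this changes $Q$ by $O(\epsilon^2\sqrt{n_0})$ in $L^1$. By Cauchy–Schwarz, each block then contributes $O(N^{-1}\sqrt{n_0}\,\epsilon^2\sqrt N)$. Hence
$$\|Q\|_1\le C\epsilon^2N^{1/4}.\tag{15}$$

*Case 1: $\epsilon^4N\to0$.* Put $v^2=\sigma_h^2/N+\sigma_\Delta^2\epsilon^4N/3$. Then $v$ is bounded below by positive multiples of both $\epsilon$ and $\epsilon^2\sqrt N$. Since $|e^{-S}-1+S|\le S^2(1+e^{-S})$, we have
$$\|w_n-1+S_n\|_1=O(\epsilon^4N)=o(v).$$
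Together with (15), this gives, in $L^1$,
$$W-1=\frac1N\sum_{j=1}^N\big(h(X_{j-1})-1\big)-\sum_{j=1}^N\Big(1-\frac jN\Big)\Delta_j+o(v).$$
The two sums have means $O(\epsilon^2+\epsilon^4N)=o(v)$. Pass to a subsequence on which $N^{-1/2}/v$ and $\epsilon^2N^{1/2}/v$ converge. Lemma A.8(c) then shows that $(W-1)/v$ converges in law to $\mathcal N(0,1)$. Both formulas of the theorem follow from (13).

*Case 2: $\sigma_\Delta^2\epsilon^4N\to t\in(0,\infty)$.* By Lemma A.8(a) and (c), the finite-dimensional laws of $(-S_{\lfloor Nu\rfloor})_{0\le u\le1}$ converge to those of $(B_{tu}-tu/2)_{0\le u\le1}$. By (14), the average $N^{-1}\sum_{n<N}w_n$ is within $O(k^{-1/2})$ in $L^1$ of a Riemann sum with $k$ terms, for all large $N$. It therefore converges in law to $M_t$.

The other two terms in the decomposition of $W-1$ tend to zero in $L^1$, and $W$ is bounded in $L^4$. The KL divergence thus tends to $\Psi(t)$, and the total variation distance tends to $\Theta(t)$.

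*Case 3: $\epsilon^4N\to\infty$.* The estimates in this case hold for every small $\epsilon>0$, so they also prove the last statement of the theorem.

By (1), $\mathrm{KL}(T^nq'\|\bar\pi)=\mathrm{KL}(q'\|\bar\pi)+\mathbb E_{q'}S_n$ whenever $q'$ is $q_0$ or one of the MixFlows. Convexity and Lemma A.8(a) give
$$\mathrm{KL}(q_N\|\bar\pi)\le\mu N/2+C.$$

For the lower bound, divide $\{0,\dots,N-1\}$ into $k\le1+\epsilon^4N$ consecutive blocks, with starting points $n_i$ and lengths $N_i\le\lceil\epsilon^{-4}\rceil$. Then $q_N=\sum_i(N_i/N)\,T^{n_i}q_{N_i}$. A mixture dominates each weighted component, so
$$\mathrm{KL}(q_N\|\bar\pi)\ge\sum_i\frac{N_i}N\,\mathrm{KL}(T^{n_i}q_{N_i}\|\bar\pi)-\log k\ge\mu\sum_i\frac{N_i}N\,n_i-C-\log k .$$
The last sum is at least $(N-1)/2-\lceil\epsilon^{-4}\rceil$. Consequently,
$$\mathrm{KL}(q_N\|\bar\pi)=\frac{\mu N}2+O\big(1+\log(1+\epsilon^4N)\big).\tag{16}$$
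Since $\mu\sim\sigma_\Delta^2\epsilon^4/2$, this agrees with $\Psi(t)\sim t/4$.

For total variation, take $n=\lceil\sqrt N/\epsilon^2\rceil$ and consider the set
$$\mathcal E=\Big\{s:\ \sum_{j=1}^n\Delta(X_{-j},X_{-j+1})>0\Big\}.$$
Under $\bar\pi$, this sum has the law of $-S_n$, by Lemma A.2. Under $T^jq_0$ with $j\ge n$, it has the law of $S_j-S_{j-n}$ under $q_0$. Lemma A.8 and Chebyshev's inequality bound both $\bar\pi(\mathcal E)$ and $T^jq_0(\mathcal E^c)$ by $C/(\epsilon^4n)$. Hence
$$\mathrm{TV}(q_N,\bar\pi)\ge1-\frac nN-\frac C{\epsilon^4n}\ge1-\frac{C'}{\sqrt{\epsilon^4N}}.$$
This completes the last case. ∎

**Proof of Corollary 3.6.** First fix $N$. At $\epsilon=0$, the average $N^{-1}\sum_{n<N}h(X_n)$ has positive variance. Otherwise stationarity would make every sum over a multiple of $N$ steps constant, and $\sigma_h$ would vanish.

This average is bounded, its variance is continuous at $\epsilon=0$ by (ii), and its distance from $W$ in $L^4$ tends to zero by (14). The total variation distance therefore stays bounded away from zero as $\epsilon\to0$. So does the KL divergence, by Pinsker's inequality, and (16) bounds it above.

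We have $\Psi(t)\asymp t$ and $\Theta(t)\asymp\min\{1,\sqrt t\}$. Every sequence with $\epsilon\to0$ has a subsequence on which $N$ is constant or tends to infinity. The preceding paragraph and Theorem 3.5 thus give the uniform two-sided bounds.

These bounds force $N_\epsilon\asymp\epsilon^{-2}$, which lies in Case 1. Minimizing $\sigma_h^2/(2N)+\sigma_\Delta^2\epsilon^4N/6$ gives the constants. ∎

### A.7 Reweighting

**Proof of Theorem 3.7.** For all integers $i,j$,
$$w_{i+j}=w_j\cdot(w_i\circ T^j),\qquad \mathbb E[w_j\,f\circ T^j]=\mathbb Ef.\tag{17}$$
The sampling rule gives
$$\int f\,d\tilde q_N=\frac1N\sum_{I\in\mathcal I_N}\sum_{j\in I}\mathbb E\Big[\frac{h(X_0)\,w_j}{\sum_{i\in I}w_i}\,f\circ T^j\Big].$$
By (17), the summand equals $\mathbb E\big[f\,h(X_{-j})\,w_{-j}/\sum_{i\in I-j}w_i\big]$. The map $(I,j)\mapsto(I-j,-j)$ permutes the index pairs, which proves (2).

Next, put
$$Y_N=\sum_{j=0}^{N-1}w_j,\qquad Z_N=\sum_{j=0}^{N-1}w_j\big(h(X_j)-1\big),\qquad \Gamma_N=\mathbb E\big[Z_N^2/Y_N\big].$$
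For $I=\{-j,\dots,N-1-j\}$, we have $h_I-1=(Z_N/Y_N)\circ T^{-j}$. Jensen's inequality and (17) give
$$\chi^2(\tilde q_N\|\bar\pi)\le\frac1N\sum_{j=0}^{N-1}\mathbb E\big[w_j(Z_N/Y_N)^2\big]=\frac{\Gamma_N}N .$$
The inequality $(z+z')^2/(y+y')\le z^2/y+z'^2/y'$, together with (17), shows that $\Gamma_{N+N'}\le\Gamma_N+\Gamma_{N'}$. It therefore suffices to prove $\Gamma_N\le C$ for $N\le\lceil\epsilon^{-4}\rceil$.

Fix such an $N$. Let $D$ be the operator of multiplication by $(x,k)\mapsto h(x^k)-1$, and take $\ell$ to be the functional for the initial law $\bar\pi$. Ordering the four indices in $Z_N^4$ and applying (7) gives
$$\mathbb EZ_N^4\le24\sum_{0\le n_1,\dots,n_4<N}\big|\ell\big(\mathcal M_4^{n_1}D\,\mathcal M_3^{n_2}D\,\mathcal M_2^{n_3}D\,\mathcal M_1^{n_4}D\,1_0\big)\big| .$$
Both $\nu(D\psi)$ and $\nu(D1_0)$ equal $\lim_j\mathbb Eh(X_j)-1$, which is $O(\epsilon^2)$ by (12). By Lemma A.8(d), $\Pi_tD\Pi_{t'}$ and $\Pi_tD1_0$ therefore have norm $O(\epsilon^2)$. Also $|\lambda_t|^n\le C$ for $n\le N$.

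Split each of the four powers into its projection part and its $O(\gamma^n)$ remainder, and consider a term with $k$ projections. Summing over the exponents contributes $O(N)$ for each projection and $O(1)$ for each remainder.

Each remainder is adjacent to at most two of the four factors $D$. Thus at least $(2k-4)_+$ of these factors lie between two projections, or between a projection and $1_0$. Since $\Pi_t^2=\Pi_t$, each of them contributes a factor $O(\epsilon^2)$. The summed term is at most
$$CN^k\epsilon^{4(k-2)_+}\le C'N^2 .$$
Hence $\|Z_N\|_4^2\le CN$.

Finally, the inequality between harmonic and arithmetic means gives $1/Y_N\le N^{-2}\sum_{j<N}e^{S_j}$. So $\|1/Y_N\|_2\le C/N$ by Lemma A.8(d), and
$$\Gamma_N\le\|Z_N\|_4^2\,\|1/Y_N\|_2\le C .$$
Subadditivity now yields $\Gamma_N\le C(1+\epsilon^4N)$ for every $N$, which proves the theorem. ∎
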